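# Weak Consistency of the Multivariate Polya Tree with Single-Mode Kernels at Finitely Many Covariates: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Trippa (2008) for the multivariate Polya tree. The theorem concerns finitely many covariate values, each sampled infinitely often, continuous and strictly increasing centering distributions, and a location family of kernels with a single mode. It states that the posterior is weakly consistent at every vector of true distributions. We bound the likelihood of one group from above and from below in such a way that the likelihood of all other groups cancels from Bayes' formula. What remains is Hoeffding's inequality divided by a product of Dirichlet moments. The resulting bound is explicit and holds for every sample. An example shows that the theorem fails if flat-topped kernels are counted as unimodal.

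## 1 Introduction

We reprove Theorem 1.1 of Trippa (2008), the consistency theorem for the multivariate Polya tree (MPT). The MPT is a prior for distributions $\{\mathcal P_x\}$ indexed by a covariate. Each $\mathcal P_x$ is a Polya tree (Lavine, 1992), and the trees are coupled through overlapping regions of gamma processes. The coupling is what makes consistency delicate. The theorem places no restriction on the relative sample sizes, so the observations at one covariate value may be vastly outnumbered by those at its neighbors.

The only earlier proof known to us is the one in Trippa (2008). The model also appears in Trippa, Müller and Johnson (2011), whose text we have not consulted. The earlier proof conditions on the branching probabilities of the other groups and bounds the conditional prior mass of every interval from below. It then argues, from the curvature of the log-likelihood, that the binomial posteriors converge uniformly over these conditional priors. The conditioning is integrated out, and the argument is repeated at each node of positive true probability. The uniform convergence step, which is only indicated there, is a result of the kind proved by Diaconis and Freedman (1990).

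The present proof replaces these steps by one cancellation and one moment formula. It is simpler in three respects: (i) It uses no conditional priors, prior mass estimates for small intervals, or likelihood asymptotics, so there is no uniformity to establish. (ii) It treats all nodes down to a given depth at once, with no separate case for empty cells or for true branching probabilities equal to 0 or 1. (iii) Its main inequality is deterministic, and the true distributions enter only in the last few lines.

Several ingredients are borrowed. The idea of using the part of one kernel that the others leave uncovered, and the independence this provides, is Trippa's; we prove what we need of it. The reduction of a tail-free posterior to cell counts goes back to Freedman (1963) and Fabius (1964). Estimating the numerator and denominator of Bayes' formula separately is the method of Schwartz (1965); see Kleijn (2017) for a version based on prior predictive laws. Posterior bounds valid for every sample appear in Diaconis and Freedman (1990) and Fudenberg, Lanzani and Strack (2023). That a Dirichlet mixture gives every count vector at least inverse polynomial probability is familiar from universal coding (Krichevsky and Trofimov, 1981).

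Section 2 states the moment bound at a single node. Section 3 states the posterior inequality and the theorem. Section 4 contains the example, which is not needed for the theorem, and Section 5 makes some closing comments. All proofs are collected in Section 6.

## 2 The Multivariate Beta Process

Let $X\subset\mathbb R^d$ carry a $\sigma$-finite measure $\mu$, and let $Q=\{q_x\}_{x\in X}$ be a family of probability densities with respect to $\mu$. Let $G$ be a gamma process on $X\times\mathbb R$. Thus $G(A)$ is gamma distributed with unit scale and shape $(\mu\otimes\mathrm{Leb})(A)$, and disjoint sets have independent masses. For $\alpha>0$ put

$$A_x^0=\{(z,y):0<y<\alpha q_x(z)\},\qquad A_x^1=\{(z,y):-\alpha q_x(z)<y<0\},$$

and $A_x=A_x^0\cup A_x^1$. The multivariate beta process $\mathrm{MBP}(\alpha,\alpha,Q)$ is

$$Y_x=G(A_x^0)/G(A_x),\qquad x\in X.$$

Fix a set $X^\star=\{x_1^\star,\dots,x_m^\star\}$ of distinct covariate values, and abbreviate the subscript $x_j^\star$ to $j$. The only feature of the kernels that we use is the uncovered mass

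$$\rho_j=\int\Big(q_j-\max_{i\ne j}q_i\Big)^+d\mu ,$$

with $\rho_1=1$ if $m=1$.

In Trippa (2008) the kernels form a unimodal location family. We take this to mean that each $q_x$ has a *single mode* at $x+z_0$, of a common height $h\in(0,\infty]$. To allow discontinuous or unbounded kernels, measure height by

$$\bar q_x(z)=\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{|w-z|<r}q_x(w).$$

The assumption is then $\bar q_x(x+z_0)=h>\bar q_x(z)$ for all $z\neq x+z_0$. Section 4 shows that the theorem would be false if flat tops were allowed.

Such a family has $\rho_j>0$ for every $j$. Indeed, let $z=x_j^\star+z_0$ and choose $\tau$ with $\max_{i\ne j}\bar q_i(z)<\tau<h$. On a small ball around $z$ the other kernels are at most $\tau$ almost everywhere, while $q_j>\tau$ on a subset of positive measure.

**Proposition 1. Independent lower bounds.** *Let $\{Y_x\}\sim\mathrm{MBP}(\alpha,\alpha,Q)$ and $\rho_j>0$. There are functions $u,v$ of $G$ such that*

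$$0\le u\le Y_j,\qquad 0\le v\le 1-Y_j,$$

*the pair $(u,v)$ is independent of $(Y_i)_{i\ne j}$, and for all integers $s,t\ge0$ with $s+t\le n$,*

$$\binom{s+t}{s}E(u^sv^t)\ \ge\ \Big(1+\frac{n}{\alpha\rho_j}\Big)^{-2}(1+n)^{-2m\alpha}. \tag{1}$$

## 3 Multivariate Polya Trees

### 3.1 The Model and Its Posterior

Index the dyadic intervals by binary words $\varepsilon$, so that $B_\emptyset=(0,1]$, $B_0=(0,\frac12]$, $B_1=(\frac12,1]$, and so on. Let $F=\{F_x\}$ be continuous distribution functions. Throughout, $F_1,\dots,F_m$ are strictly increasing. The *cells* of depth $k$ at $x$ are the sets

$$C_{x,\varepsilon}=\{w:F_x(w)\in B_\varepsilon\},\qquad |\varepsilon|=k.$$

Given positive numbers $\mathcal A=(\alpha_\varepsilon)$, take processes $\{Y_{\varepsilon,x}\}_x\sim\mathrm{MBP}(\alpha_\varepsilon,\alpha_\varepsilon,Q)$ built from independent gamma processes. The prior $\mathrm{MPT}(\mathcal A,Q,F)$ is the law of the random distributions determined by

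$$\mathcal P_x(C_{x,\varepsilon1})=Y_{\varepsilon,x}\,\mathcal P_x(C_{x,\varepsilon}).$$

In the model, observations $W_i$ with covariates $x_i\in X^\star$ are conditionally independent with laws $\mathcal P_{x_i}$.

Among the first $n$ observations, let $n_j$ be the number with covariate $x_j^\star$. Let $\hat{\mathcal S}_j$ be their empirical distribution, and let $N_{j,\varepsilon}$ be the number of them in $C_{j,\varepsilon}$. Put

$$b_{j,\varepsilon}=\binom{N_{j,\varepsilon}}{N_{j,\varepsilon1}}\,Y_{\varepsilon,j}^{\,N_{j,\varepsilon1}}\,(1-Y_{\varepsilon,j})^{N_{j,\varepsilon0}}. \tag{2}$$

Under the posterior $p_n$ the nodes remain independent, and the prior of node $\varepsilon$ is reweighted in proportion to $\prod_j b_{j,\varepsilon}$.

To verify this, condition on the depth-$k'$ cells that contain the observations. For every $k'\ge k$, Bayes' rule gives the stated law to the nodes with $|\varepsilon|<k$. This law does not depend on $k'$, and the cells generate the Borel sets, so it is also the conditional law given the observations themselves. The updated trees define distributions on $\mathbb R$: only countably many branches have cells with empty intersection, and each of them is eventually free of data, after which its expected mass halves at every step.

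This is the usual version of the posterior, the one used in Trippa (2008, Section 1.5.1). It is defined for every sample.

### 3.2 Concentration and Consistency

Write $Pf=\int f\,dP$, and let

$$H_{j,k}(r)=\prod_{|\varepsilon|<k}\Big(1+\frac{r}{\alpha_\varepsilon\rho_j}\Big)^{2}(1+r)^{2m\alpha_\varepsilon}.$$

For fixed $k$ this grows polynomially in $r$.

**Proposition 2. A bound for every sample.** *Let $\rho_j>0$, and let $g:\mathbb R\to[-1,1]$ be constant on each cell of depth $k$ at $x_j^\star$. For every sample with $n_j\ge1$ and every $\eta>0$,*

$$p_n\big(\mathcal P_jg\ge\hat{\mathcal S}_jg+\eta\big)\ \le\ H_{j,k}(n_j)\,e^{-n_j\eta^2/2}. \tag{3}$$

The right side involves neither the values nor the number of the observations in the other groups.

**Theorem 1. Consistency (Trippa, 2008, Theorem 1.1).** *Let the prior be $\mathrm{MPT}(\mathcal A,Q,F)$, with $F_1,\dots,F_m$ continuous and strictly increasing. Let $Q$ be a location family with a single mode or, more generally, any family with $\rho_1,\dots,\rho_m>0$. Let the sequence $x_1,x_2,\dots$ in $X^\star$ take each value infinitely often. Let $\mathcal S_1,\dots,\mathcal S_m$ be arbitrary distributions on $\mathbb R$, and let $W_i\sim\mathcal S_{x_i}$ be independent. Then for every $j$, every $\delta>0$ and all bounded continuous $f_1,\dots,f_l$,*

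$$p_n\big(|\mathcal P_jf_a-\mathcal S_jf_a|<\delta\ \text{ for } a=1,\dots,l\big)\longrightarrow1\qquad\text{a.s.}$$

The proof applies verbatim to survival times, where the sample space is $[0,\infty)$ and the $F_j$ are strictly increasing there. The point $0$ is then assigned to the leftmost cell of each depth.

## 4 Example: A Flat-Topped Kernel

Under some conventions a uniform density counts as unimodal. Theorem 1 does not hold under such a convention.

**Proposition 3. Inconsistency for uniform kernels.** *Let $X=\mathbb R$, let $\mu$ be Lebesgue measure, and let $q_x$ be uniform on $[x,x+4]$. Let every $F_x$ be standard normal and let $\mathcal A$ be arbitrary. Take $X^\star=\{-3,-2,0,1,3,4\}$. Let the true distribution be the point mass at $1$ for $x\in\{-3,0,3\}$ and the point mass at $-1$ for $x\in\{-2,1,4\}$. There is a covariate sequence, taking each value infinitely often, for which the conclusion of Theorem 1 fails at $x=0$ or at $x=1$.*

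Large samples at the four outer points drain the gamma mass from the two regions that distinguish $x=0$ from $x=1$. Much smaller samples at these two points then cannot separate them.

## 5 Discussion

The proof of consistency at $x_j^\star$ uses only $\rho_j>0$, $n_j\to\infty$ and the law of large numbers in group $j$. The other groups may therefore contain arbitrary data, in any quantity. The dependence between the trees costs at most the polynomial factor in (3).

That factor deteriorates as $\rho_j$ decreases, so the argument does not cover designs that become dense in $X$. Like the original theorem, it also leaves aside censored observations and random centering distributions.

## 6 Appendix

Besides the strong law of large numbers, we use two standard facts. Write $a^{[s]}=a(a+1)\cdots(a+s-1)$, the $s$-th moment of a gamma variable with shape $a$ and unit scale.

**(A)** For finitely many independent gamma variables with a common scale, the vector of their ratios to their sum is independent of the sum.

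**(B)** (Hoeffding, 1963.) The average of $n$ independent, identically distributed variables in $[-1,1]$ falls at least $\eta$ below its mean with probability at most $e^{-n\eta^2/2}$.

### Proof of Proposition 1

Let $O=\bigcup_{i\ne j}A_i$ and

$$U=G(A_j^0\setminus O),\qquad V=G(A_j^1\setminus O),\qquad T=U+V+G(O).$$

The variables $U$ and $V$ have shape $c=\alpha\rho_j$, and $T$ has shape $M\le2m\alpha$. Set $u=U/T$ and $v=V/T$. Since $T\ge G(A_j)$, we have $u\le Y_j$ and $v\le1-Y_j$.

The sets $A_i^0,A_i^1$ with $i\ne j$ cut $O$ into finitely many pieces. The vector $(Y_i)_{i\ne j}$ depends only on the proportions in which $G(O)$ is divided among these pieces. By (A), and because $(U,V)$ is independent of the restriction of $G$ to $O$, these proportions are independent of $(U,V,G(O))$, and hence of $(u,v)$.

Put $r=s+t$. By (A) again, $E(U^sV^t)=E(u^sv^t)\,E(T^r)$, so

$$\binom rs E(u^sv^t)=\frac{c^{[s]}}{s!}\cdot\frac{c^{[t]}}{t!}\cdot\frac{r!}{M^{[r]}}.$$

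Now

$$\frac{c^{[s]}}{s!}=\frac c{c+s}\prod_{i=1}^s\Big(1+\frac ci\Big)\ge\frac c{c+n},$$

and the same bound holds for $t$. Also

$$\frac{M^{[r]}}{r!}=\prod_{i=1}^r\Big(1+\frac{M-1}i\Big)\le\prod_{i=1}^r\Big(1+\frac1i\Big)^M=(1+r)^M,$$

by Bernoulli's inequality if $M\ge1$ and trivially otherwise. This gives (1). □

### Proof of Proposition 2

The sample is fixed, and $E$ denotes expectation under the prior. Let $D$ be the event in (3), and put

$$L=\prod_{|\varepsilon|<k}b_{j,\varepsilon},\qquad L'=\prod_{|\varepsilon|<k}\ \prod_{i\ne j}b_{i,\varepsilon}.$$

The factor $L$ is the probability that $n_j$ independent draws from $\mathcal P_j$ reproduce the observed depth-$k$ counts of group $j$. Draws that do so have $g$-average $\hat{\mathcal S}_jg$. Hence (B) gives $L\le e^{-n_j\eta^2/2}$ on $D$.

At each node, replace $Y_{\varepsilon,j}$ and $1-Y_{\varepsilon,j}$ in (2) by the variables $u$ and $v$ of Proposition 1. This turns $L$ into a variable $\ell\le L$. Since the nodes are independent, $\ell$ is independent of $L'$, and (1) gives $E\ell\ge1/H_{j,k}(n_j)$.

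The event $D$ depends only on nodes with $|\varepsilon|<k$, and $0<L'\le1$ almost surely. Therefore

$$p_n(D)=\frac{E(1_D\,L\,L')}{E(L\,L')}\ \le\ \frac{e^{-n_j\eta^2/2}\,EL'}{E\ell\;EL'}\ \le\ H_{j,k}(n_j)\,e^{-n_j\eta^2/2}.\qquad\square$$

### Proof of Theorem 1

Rescale the functions and take a union bound over $\pm f_1,\dots,\pm f_l$. It then suffices to show, for continuous $f$ with $|f|\le1$ and for $\eta>0$, that

$$p_n(\mathcal P_jf\ge\mathcal S_jf+3\eta)\to0\qquad\text{a.s.}$$

On each depth-$k$ cell at $x_j^\star$, let $g_k$ equal the supremum of $f$ over that cell. Because $F_j$ is strictly increasing, the cells containing any given point shrink to that point, so $g_k\downarrow f$. By bounded convergence we can fix $g=g_k$ with $\mathcal S_jg\le\mathcal S_jf+\eta$.

By the strong law, almost surely $\hat{\mathcal S}_jg\le\mathcal S_jf+2\eta$ for all large $n$. For these $n$, since $f\le g$,

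$$p_n(\mathcal P_jf\ge\mathcal S_jf+3\eta)\le p_n(\mathcal P_jg\ge\hat{\mathcal S}_jg+\eta)\le H_{j,k}(n_j)\,e^{-n_j\eta^2/2}\longrightarrow0.\qquad\square$$

### Proof of Proposition 3

Here subscripts are covariate values. Only the root node is needed, and we write $Y_x=\mathcal P_x(0,\infty)$. Consistency at both $0$ and $1$ would force the posterior probability of $D=\{Y_0-Y_1>\frac12\}$ to tend to one.

Let $\pi_N$ be the posterior law of the root gamma process after $N$ observations at each of the outer points $-3,-2,3,4$, and none elsewhere. Within this four-point design every kernel has uncovered mass $\frac14$. Proposition 2 with $k=1$ therefore shows that

$$\xi=(1-Y_{-3})+Y_{-2}+(1-Y_3)+Y_4\longrightarrow0$$

in $\pi_N$-probability.

Let $R=G(A_{-3}\cup A_{-2}\cup A_3\cup A_4)$. Let $U$ and $V$ be the masses of the parts of $A_0^0$ and $A_0^1$ with first coordinate in $(2,3)$. These parts lie in $A_0\cap A_1$ and miss all four outer regions. As in Proposition 1, $(U,V,R)$ is a priori independent of the four outer variables $Y_x$. It thus keeps its prior law under every $\pi_N$.

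The symmetric difference $A_0\triangle A_1$ lies over $[0,1]\cup[4,5]$ and is contained in $A_{-3}^1\cup A_{-2}^0\cup A_3^1\cup A_4^0$. Its mass is therefore at most $\xi R$. Adding mass $z$ to a set of mass $K$ changes the proportion above the axis by at most $z/K$. Comparing $Y_0$ and $Y_1$ with that proportion in $A_0\cap A_1$ gives

$$|Y_0-Y_1|\le\frac{G(A_0\triangle A_1)}{G(A_0\cap A_1)}\le\frac{\xi R}{U+V}.$$

Hence $\pi_N(D)\to0$.

Now add $r$ observations at each of $0$ and $1$. This reweights $\pi_N$ by $Y_0^r(1-Y_1)^r$. With $T=U+V+R$, the weight lies between $(UV/T^2)^r$ and $1$. The new posterior probability of $D$ is thus at most $\pi_N(D)/\beta_r$, where $\beta_r=E\big[(UV/T^2)^r\big]>0$ does not depend on $N$.

Choose $N_1<N_2<\cdots$ with $\pi_{N_r}(D)\le\beta_r/r$. Order the covariates so that, for each $r$, at some time there are exactly $N_r$ observations at each outer point and $r$ at each of $0$ and $1$. Along these times $p_n(D)\le1/r\to0$. □
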